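\documentclass{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{\bf A short proof of a convergence estimate for multigrid algorithms with contractive smoothers, with applications to domain decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of the V-cycle estimate of Aulisa, Bornia, Calandrini and Capodaglio for symmetric positive definite problems on nested spaces.
The smoothing error operator of level $k$ is assumed to be symmetric and positive semidefinite in the energy inner product, with norm at most $\delta_k<1$, and is applied $m_k$ times before and after the coarse correction.
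First, we show by the Pythagorean theorem that the multigrid error operator of level $J$ has norm at most $\delta_J^{2m_J}$.
This bound is sharp under these hypotheses. It implies the known bound $1/(1+2m_J(1-\delta_J))$, without the monotonicity condition under which the latter was stated.
Then, we recover the applications to successive subspace correction (SSC) smoothers, for linear finite elements and uniformly elliptic problems.
For Schwarz smoothers with a coarse space, exact subsolvers, an overlap of the coarse mesh size and a bounded number of neighbors per subdomain, we also remove the dependence of the bound on the number of levels of local midpoint refinement, with arbitrary hanging nodes.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Multigrid algorithms are among the standard solvers for discretized elliptic equations.
The classical analysis of the V-cycle, due to Braess and Hackbusch \cite{BH}, combines a smoothing property with an approximation property that comes from full elliptic regularity.
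It gives an error bound of the form $C/(C+2m)$, where $m$ is the number of pre- and post-smoothing steps.
Estimates that need no regularity were obtained by Bramble, Pasciak, Wang and Xu \cite{BPWX}.
Bramble and Pasciak \cite{BP} then proved level-independent rates for nonconvex domains and locally refined meshes, and Brenner \cite{Brenner} showed that the rate improves with the number of Richardson steps even when full regularity fails.

Aulisa, Bornia, Calandrini and Capodaglio \cite{ABCC} gave an estimate in which all hypotheses concern the smoother.
They assume that the smoothing error operator of level $k$ is symmetric in the energy inner product with spectrum in $[0,\delta_k]$, where $\delta_k<1$, and that $m_k(1-\delta_k)$ is non-increasing in $k$.
Their main result \cite[Theorem~1]{ABCC} bounds the multigrid error operator $E_J$ by
\begin{equation}\label{known}
a(E_Jv,v)\le \frac{1}{1+2m_J(1-\delta_J)}\,a(v,v).
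\end{equation}
The proof follows the classical pattern.
Five lemmas lead to a smoothing and an approximation property and combine them, and a weighted induction carries the bound from one level to the next.

The first aim of this work is to prove \eqref{known} without any of these steps.
The coarse correction does not increase the energy norm of the error, so the cycle contracts by at least the factor $\delta_J^{2m_J}$ supplied by its finest smoother.
This number is already smaller than the constant in \eqref{known}.
The induction only has to carry the statement $\|E_k\|_E\le1$, and for this reason the monotonicity hypothesis disappears.

That a variational coarse correction cannot increase the energy is folklore, and we do not claim it as new.
For instance, Lottes \cite[Section~2]{Lottes} notes in passing that a contractive smoother gives a contractive cycle.
The closest quantitative results known to us are two finer estimates, which also measure what the coarse correction gains.
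McCormick's V-cycle bound \cite{McCormick}, restated in \cite[Lemma~3.1]{Lottes}, rests on the same orthogonal splitting that we use. It involves the worst approximation constant over all levels, and here it would give $\max_k\delta_k^{2m_k}$.
The inexact two-grid bound of Xu and Zhang \cite[Theorem~3.2]{XZ}, proved by eigenvalue identities and Weyl's inequalities, contains a comparison of the cycle with its smoother.
Neither result is used below. Our point is that the folklore fact alone proves \eqref{known}, and that it gives the best constant the hypotheses allow.

The second aim is to derive the applications of \cite{ABCC} to smoothers of successive subspace correction (SSC) type.
For this part we cite only scaling estimates and the Scott--Zhang interpolant.
The subspace decompositions are those of \cite{BPWX,ABCC}, but one of them is estimated differently.
As a result, uniform and local refinement with non-nested overlapping subdomains are covered by one argument, and a factor $1+k^2$ in \cite[Theorem~5]{ABCC} is removed.

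The paper is organized as follows.
Section~\ref{sec_mg} describes the algorithm and contains the whole proof of the main theorem.
Section~\ref{sec_ssc} verifies its hypotheses for SSC smoothers, and Section~\ref{sec_app} treats the refinement applications.
Conclusions follow in Section~\ref{sec_end}.

\section{The multigrid algorithm}\label{sec_mg}

We use the setting and notation of \cite{ABCC}.
Let $V_0\subset V_1\subset\dots\subset V_J$ be finite-dimensional real vector spaces.
Let $(\cdot,\cdot)$ and $a(\cdot,\cdot)$ be inner products on $V_J$, with norms $\|\cdot\|$ and $\|\cdot\|_E$.
The operator norm induced by the energy norm is also written $\|\cdot\|_E$.
We denote by $Q_k$ and $P_k$ the orthogonal projections onto $V_k$ for $(\cdot,\cdot)$ and $a(\cdot,\cdot)$ respectively, and define $A_k:V_k\to V_k$ by $(A_ku,v)=a(u,v)$ for $u,v\in V_k$.
Given $f_k\in V_k$, the equation of level $k$ is
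\begin{equation}\label{system}
A_ku_k=f_k .
\end{equation}
Each level $k\ge1$ has a linear smoothing operator $B_k:V_k\to V_k$ and a number $m_k$ of smoothing steps.

\begin{algorithm}[V-cycle multigrid]\label{alg}
Let $z,f_k\in V_k$. For $k=0$, set $MG_0(z,f_0)=A_0^{-1}f_0$.
For $k\ge1$, $MG_k(z,f_k)$ is the value of $z$ after the following steps.
\begin{enumerate}
\item \emph{Pre-smoothing.} Repeat $m_k$ times: $z\leftarrow z+B_k(f_k-A_kz)$.
\item \emph{Error correction.} $z\leftarrow z+MG_{k-1}\big(0,\,Q_{k-1}(f_k-A_kz)\big)$.
\item \emph{Post-smoothing.} Repeat $m_k$ times: $z\leftarrow z+B_k(f_k-A_kz)$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}

The smoothing error operator is $S_k=I-B_kA_k$, and the multigrid error operators are defined by
\begin{equation}\label{recursion}
E_0=0,\qquad E_k=S_k^{m_k}\big[(I-P_{k-1})+E_{k-1}P_{k-1}\big]S_k^{m_k}.
\end{equation}
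The following standard fact explains the name.

\begin{proposition}
If $u_k$ solves \eqref{system}, then $u_k-MG_k(z,f_k)=E_k(u_k-z)$ for all $z\in V_k$.
\end{proposition}

\begin{proof}
The case $k=0$ is clear. For $k\ge1$, each smoothing step multiplies the error by $S_k$.
If $e$ is the error after pre-smoothing, the coarse right-hand side is $Q_{k-1}A_ke=A_{k-1}P_{k-1}e$.
By induction the recursive call returns $(I-E_{k-1})P_{k-1}e$, which leaves the error $(I-P_{k-1})e+E_{k-1}P_{k-1}e$.
\end{proof}

We need only the first two of the three assumptions of \cite[Theorem~1]{ABCC}.

\begin{assumption}\label{A1}
For $k=1,\dots,J$, the operator $S_k$ is symmetric and positive semidefinite in the inner product $a(\cdot,\cdot)$.
\end{assumption}

\begin{assumption}\label{A2}
For $k=1,\dots,J$, there is $\delta_k\in[0,1)$ such that $a(S_kv,v)\le\delta_k\,a(v,v)$ for all $v\in V_k$.
\end{assumption}

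\subsection{Error bound}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Then, for $k=1,\dots,J$,
\begin{equation}\label{bound}
\|E_k\|_E\;\le\;\delta_k^{2m_k}\;\le\;e^{-2m_k(1-\delta_k)}\;\le\;\gamma_k:=\frac1{1+2m_k(1-\delta_k)} .
\end{equation}
In particular, $a(E_Jv,v)\le\gamma_J\,a(v,v)$ for all $v\in V_J$.
\end{theorem}

\begin{proof}
Since $S_k$ is symmetric with eigenvalues in $[0,\delta_k]$, we have $\|S_k\|_E\le\delta_k$.
Suppose that $\|E_{k-1}\|_E\le1$, as is true for $k=1$.
For $w\in V_k$, the vector $(I-P_{k-1})w$ is $a$-orthogonal to $V_{k-1}$, which contains $E_{k-1}P_{k-1}w$. Hence
\begin{align*}
\|(I-P_{k-1})w+E_{k-1}P_{k-1}w\|_E^2
&=\|(I-P_{k-1})w\|_E^2+\|E_{k-1}P_{k-1}w\|_E^2\\
&\le\|(I-P_{k-1})w\|_E^2+\|P_{k-1}w\|_E^2=\|w\|_E^2 .
\end{align*}
The bracket in \eqref{recursion} thus has norm at most $1$, so $\|E_k\|_E\le\delta_k^{2m_k}\le1$ and the induction continues.
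The other two inequalities in \eqref{bound} follow from $1+t\le e^t$, with $t=\delta_k-1$ and $t=2m_k(1-\delta_k)$.
The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

This completes the proof of \cite[Theorem~1]{ABCC}, for an arbitrary sequence $m_k$.

\begin{remark}[Sharpness]
If $V_{J-1}\ne V_J$, the constant $\delta_J^{2m_J}$ cannot be lowered.
Take $B_k=(1-\delta_k)A_k^{-1}$, so that $S_k=\delta_kI$.
Then \eqref{recursion} gives $E_Jv=\delta_J^{2m_J}v$ for every $v$ that is $a$-orthogonal to $V_{J-1}$.
The example works for all sequences $\delta_k$ and $m_k$, so a monotonicity hypothesis on them cannot improve the bound.
\end{remark}

Notice that neither \eqref{known} nor \eqref{bound} records any gain from the error correction step.
They are useful when the smoother is a good solver in its own right, as happens for the schemes below, which contain a solve on $V_0$.

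\section{Successive subspace correction (SSC) algorithms}\label{sec_ssc}

Fix a level $k\ge1$ and a decomposition $V_k=\sum_{i=0}^{p}V^i_k$. We omit the index $k$ where possible.
Let $Q^i$ be the $(\cdot,\cdot)$-orthogonal projection onto $V^i$, and define $A^i:V^i\to V^i$ by $(A^ix,y)=a(x,y)$ for $x,y\in V^i$.
The subsolvers $R^i:V^i\to V^i$ are symmetric and positive definite for $(\cdot,\cdot)$.

\begin{algorithm}[Symmetric SSC]\label{alg_ssc}
Given $z\in V_k$, perform the update $z\leftarrow z+R^iQ^i(f_k-A_kz)$ for $i=p,\dots,0$, and then for $i=0,\dots,p$.
\end{algorithm}

Set $T^i=R^iQ^iA_k$ and $b_i(x,y)=((R^i)^{-1}x,y)$ for $x,y\in V^i$. Then
\begin{equation}\label{Ti}
b_i(T^iu,y)=a(u,y)\qquad\text{for all } u\in V_k,\ y\in V^i .
\end{equation}
In particular $a(u,T^iv)=b_i(T^iu,T^iv)$, so $T^i$ is symmetric for $a(\cdot,\cdot)$.
The error operator of Algorithm~\ref{alg_ssc} is therefore
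\begin{equation}\label{Sk}
S_k=\widehat E^*\widehat E,\qquad \widehat E=(I-T^0)(I-T^1)\cdots(I-T^p),
\end{equation}
where the adjoint is taken in $a(\cdot,\cdot)$.

\subsection{Convergence analysis}

For a tuple $\mathbf x=(x_0,\dots,x_p)$ with $x_i\in V^i$, write $\|\mathbf x\|_b^2=\sum_ib_i(x_i,x_i)$.
We state Xu's conditions \cite{Xu}, which are Assumptions 4--6 of \cite{ABCC}, in terms of the forms $b_i$.

\begin{assumption}\label{A3}
There are constants $w_1<2$, $K_0>0$ and $K_1\ge0$ such that
\begin{enumerate}
\item[(a)] $a(x,x)\le w_1\,b_i(x,x)$ for all $i$ and all $x\in V^i$;
\item[(b)] every $v\in V_k$ is the sum of the entries of a tuple $\mathbf v$ with $\|\mathbf v\|_b^2\le K_0\|v\|_E^2$;
\item[(c)] $\sum_{i,j=0}^p|a(x_i,y_j)|\le K_1\|\mathbf x\|_b\|\mathbf y\|_b$ for all tuples $\mathbf x,\mathbf y$.
\end{enumerate}
\end{assumption}

The next theorem is due to Xu \cite{Xu}. For completeness we include the known argument; see also \cite{Yserentant}.

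\begin{theorem}\label{thm_ssc}
Let Assumption \ref{A3} hold. Then
\[
\|\widehat E\|_E^2\le1-\frac1{M_k},\qquad M_k:=\frac{K_0(1+K_1)^2}{2-w_1}.
\]
\end{theorem}

\begin{proof}
Let $e_{p+1}=v\in V_k$. For $i=p,\dots,0$, put $d_i=T^ie_{i+1}$ and $e_i=e_{i+1}-d_i$, so that $e_0=\widehat Ev$.
By \eqref{Ti} and (a),
\[
\|v\|_E^2-\|\widehat Ev\|_E^2=\sum_i\big(2a(e_{i+1},d_i)-a(d_i,d_i)\big)\ge(2-w_1)\|\mathbf d\|_b^2 .
\]
Take $\mathbf v$ as in (b). Since $v=e_{i+1}+\sum_{j>i}d_j$ for each $i$, \eqref{Ti} and (c) give
\begin{align*}
\|v\|_E^2=\sum_ia(v,v_i)&=\sum_ib_i(d_i,v_i)+\sum_i\sum_{j>i}a(d_j,v_i)\\
&\le(1+K_1)\,\|\mathbf d\|_b\,\sqrt{K_0}\,\|v\|_E .
\end{align*}
Together, the two inequalities yield $\|v\|_E^2-\|\widehat Ev\|_E^2\ge\|v\|_E^2/M_k$.
\end{proof}

\subsection{Multigrid convergence with smoothers of SSC type}

Suppose that Algorithm~\ref{alg_ssc} is the smoother and that Assumption~\ref{A3} holds on every level, with constants that may depend on the level.
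By \eqref{Sk} and Theorem~\ref{thm_ssc}, Assumptions \ref{A1} and \ref{A2} hold with $\delta_k=1-1/M_k$.
Theorem~\ref{main} then gives, for any numbers of smoothing steps,
\begin{equation}\label{mg_ssc}
\|E_k\|_E\le e^{-2m_k/M_k}\le\frac{M_k}{M_k+2m_k},\qquad k=1,\dots,J.
\end{equation}
It remains to estimate $M_k$ in each application.

\section{Refinement applications}\label{sec_app}

\subsection{Model problem and finite element discretization}

Let $\Omega\subset\mathbb R^n$ be a bounded polyhedral Lipschitz domain, and let $\Theta$ be a symmetric, bounded and uniformly positive definite matrix field on $\Omega$.
On $H_0^1(\Omega)$ we take
\[
a(u,v)=\int_\Omega\Theta\nabla u\cdot\nabla v\,dx,\qquad (u,v)=\int_\Omega uv\,dx ,
\]
so that $\|v\|_E$ is equivalent to $\|\nabla v\|$.

\begin{definition}[Triangulations]\label{def_mesh}
Let $\overline{\mathcal T}_j$, $j\ge0$, be the successive uniform midpoint refinements of a simplicial triangulation $\mathcal T_0=\overline{\mathcal T}_0$ of $\Omega$.
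They are assumed to be conforming and uniformly shape regular, with element diameters between $c\,h_j$ and $h_j=2^{-j}h_0$ for a fixed $c>0$.
Let $\overline\Omega=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_J$, where $\Omega_k$ is a union of closed elements of $\overline{\mathcal T}_{k-1}$ for $k\ge1$.
The triangulation $\mathcal T_k$ arises from $\mathcal T_{k-1}$ by refining the elements contained in $\Omega_k$.
\end{definition}

Uniform refinement is the case $\Omega_k=\overline\Omega$ for all $k$. In general, an edge may carry any number of hanging nodes.
Let $V_k$ and $\overline V_k$ be the spaces of continuous functions that vanish on $\partial\Omega$ and are piecewise linear on $\mathcal T_k$ and $\overline{\mathcal T}_k$ respectively, and set
\[
\widehat V^j=\{v\in\overline V_j:\ \supp v\subset\Omega_j\}.
\]
Since $\mathcal T_j$ and $\overline{\mathcal T}_j$ agree on $\Omega_j$, we have $\widehat V^j\subset V_j\subset V_k\subset\overline V_k$ for $j\le k$. Also, $\widehat V^0=V_0$.

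Below, $C$ denotes constants that depend only on $\Omega$, the bounds on $\Theta$, the shape regularity, $c$ and, in Section~\ref{sec_schwarz}, the number $g_0$ introduced there.
We use two standard facts. First, by scaling \cite{BS}, an affine function $z$ on $\tau\in\overline{\mathcal T}_j$ satisfies
\begin{equation}\label{scaling}
\|z\|_{L^2(\tau)}^2\simeq h_j^n\sum_{x\text{ vertex of }\tau}z(x)^2,\qquad
\|\nabla z\|_{L^2(\tau)}\le Ch_j^{-1}\|z\|_{L^2(\tau)},
\end{equation}
where $\simeq$ means equivalence up to such constants.
Second, the Scott--Zhang operator $\Pi_j:H_0^1(\Omega)\to\overline V_j$ \cite{SZ} satisfies
\begin{equation}\label{SZ}
h_j^{-1}\|v-\Pi_jv\|+\|\nabla\Pi_jv\|\le C\|\nabla v\| .
\end{equation}

All the applications rest on the following splitting by levels. The construction is that of \cite{BPWX}, with $\Pi_j$ in place of the $L^2$ projection.

\begin{lemma}\label{lem_levels}
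Every $v\in V_k$, $k\ge1$, can be written as $v=\sum_{j=0}^k\widehat v_j$ with $\widehat v_j\in\widehat V^j$ and
\[
\|\nabla\widehat v_0\|\le C\|\nabla v\|,\qquad\|\widehat v_j\|\le Ch_j\|\nabla v\|\quad\text{for } j=1,\dots,k .
\]
\end{lemma}

\begin{proof}
Let $0\le j<k$, and call an element of $\overline{\mathcal T}_j$ \emph{outer} if it is not contained in $\Omega_{j+1}$.
An outer element lies in an element of $\mathcal T_j$ that is never refined again, so $v$ is affine on it.
Let $z_j\in\overline V_j$ equal $v$ on the set $\mathcal N_j$ of vertices of outer elements, and $\Pi_jv$ at all other vertices.
Then $z_j=v$ outside $\Omega_{j+1}$.
Applying \eqref{scaling} to $z_j-\Pi_jv$ on all elements, and to $v-\Pi_jv$ on the outer ones, we get
\[
\|z_j-\Pi_jv\|^2\le Ch_j^n\sum_{x\in\mathcal N_j}(v-\Pi_jv)(x)^2\le C\|v-\Pi_jv\|^2 .
\]
By \eqref{SZ} and the inverse inequality in \eqref{scaling}, it follows that $\|v-z_j\|\le Ch_j\|\nabla v\|$ and $\|\nabla z_j\|\le C\|\nabla v\|$.
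Put $z_k=v$, $\widehat v_0=z_0$ and $\widehat v_j=z_j-z_{j-1}$ for $1\le j\le k$.
The stated bounds follow, and $\widehat v_j\in\widehat V^j$ because $z_j=z_{j-1}=v$ outside $\Omega_j$.
\end{proof}

\subsection{Uniform and local refinement: non-nested subdomains and exact subsolvers}\label{sec_schwarz}

We begin with the smoother of \cite[Sections 4.2 and 4.4]{ABCC}.

\begin{definition}[Subdomains and subsolvers]\label{def_schwarz}
For each $k\ge1$, let $\Omega_k^1,\dots,\Omega_k^{p_k}$ be disjoint open subdomains of $\Omega$ whose closures cover $\overline\Omega$.
Let $\widehat\Omega_k^i$ be a union of closed elements of $\mathcal T_k$ that contains every $x\in\overline\Omega$ with $\dist(x,\Omega_k^i)\le h_0$.
Each $\widehat\Omega_k^i$ is assumed to meet at most $g_0$ of the sets $\widehat\Omega_k^1,\dots,\widehat\Omega_k^{p_k}$, itself included, with $g_0$ independent of $k$. We set
\[
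V_k^0=V_0,\qquad V_k^i=\{v\in V_k:\ \supp v\subset\widehat\Omega_k^i\}\quad\text{for } i=1,\dots,p_k,
\]
and $R^i=(A^i)^{-1}$ for all $i$.
\end{definition}

Here $b_i(\cdot,\cdot)=a(\cdot,\cdot)$, so we may take $w_1=1$. We now find $K_0$ and $K_1$.
The decomposition in the next proof is the one in \cite[Section~4.4]{ABCC}, which applies the partition of unity argument of Dryja and Widlund (see \cite[Chapter~3]{TW}) on each level.
The difference is that we add up the leading terms over the levels before taking norms. The remainders then form a geometric series.

\begin{lemma}\label{lem_K0}
For Definition \ref{def_schwarz}, Assumption \ref{A3}(b) holds with a constant $K_0=C_0$ that is independent of $k$, $p_k$, $h_0$ and the refinement regions $\Omega_j$.
\end{lemma}

\begin{proof}
Let $\eta_i=\max\{0,\,1-2\dist(\cdot,\Omega_k^i)/h_0\}$.
At each point of $\overline\Omega$, at least one $\eta_i$ equals $1$ and at most $g_0$ are nonzero.
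Hence the functions $\theta_i=\eta_i/\sum_l\eta_l$ satisfy
\[
\theta_i\ge0,\qquad\sum_i\theta_i=1,\qquad|\nabla\theta_i|\le C/h_0\quad\text{a.e.}
\]
An element $\tau\in\overline{\mathcal T}_j$ with $j\ge1$ has diameter at most $h_0/2$.
So either $\theta_i$ vanishes on $\tau$ or $\tau\subset\widehat\Omega_k^i$, and the latter holds for at most $g_0$ indices $i$.

Let $\mathcal I_j$ denote nodal interpolation on $\overline{\mathcal T}_j$. Split $v\in V_k$ by Lemma~\ref{lem_levels}, and set
\[
v_0=\widehat v_0,\qquad v_i=\sum_{j=1}^k\mathcal I_j(\theta_i\widehat v_j)\quad\text{for } i=1,\dots,p_k .
\]
Each $\mathcal I_j(\theta_i\widehat v_j)$ lies in $\widehat V^j\subset V_k$ and is supported in $\widehat\Omega_k^i$.
Thus $v_i\in V_k^i$, and $\sum_{i=0}^{p_k}v_i=v$. For $i\ge1$ we write
\begin{equation}\label{leading}
\nabla v_i=\theta_i\nabla(v-v_0)+\sum_{j=1}^kr_{ij},\qquad r_{ij}:=\nabla\mathcal I_j(\theta_i\widehat v_j)-\theta_i\nabla\widehat v_j .
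\end{equation}
On an element $\tau\in\overline{\mathcal T}_j$ with vertices $x$ and barycentric coordinates $\varphi_x$,
\[
r_{ij}(y)=\sum_x\big(\theta_i(x)-\theta_i(y)\big)\,\widehat v_j(x)\,\nabla\varphi_x .
\]
Here $|\theta_i(x)-\theta_i(y)|\le Ch_j/h_0$ and $|\nabla\varphi_x|\le C/h_j$, so \eqref{scaling} gives
$\|r_{ij}\|_{L^2(\tau)}\le Ch_0^{-1}\|\widehat v_j\|_{L^2(\tau)}$.
At most $g_0$ indices $i$ contribute on each $\tau$. Therefore, by Lemma~\ref{lem_levels},
\[
\Big(\sum_{i\ge1}\|r_{ij}\|^2\Big)^{1/2}\le Ch_0^{-1}\|\widehat v_j\|\le C\,2^{-j}\|\nabla v\| .
\]
Since $\sum_i\theta_i^2\le1$, the triangle inequality applied to \eqref{leading} yields
\[
\Big(\sum_{i\ge1}\|\nabla v_i\|^2\Big)^{1/2}\le\|\nabla(v-v_0)\|+C\sum_{j=1}^k2^{-j}\|\nabla v\| .
\]
Together with $\|\nabla v_0\|\le C\|\nabla v\|$, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem_K1}
For Definition \ref{def_schwarz}, Assumption \ref{A3}(c) holds with $K_1=1+g_0$.
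\end{lemma}

\begin{proof}
Let $X^2=\sum_{i\ge1}\|x_i\|_E^2$ and $Y^2=\sum_{j\ge1}\|y_j\|_E^2$.
For $i,j\ge1$, we have $a(x_i,y_j)=0$ unless $\widehat\Omega_k^i$ meets $\widehat\Omega_k^j$.
The Cauchy--Schwarz inequality over the remaining pairs gives $\sum_{i,j\ge1}|a(x_i,y_j)|\le g_0XY$.
Since each point lies in at most $g_0$ subdomains,
\[
\sum_{j\ge1}|a(x_0,y_j)|\le\Big(\sum_{j\ge1}\int_{\widehat\Omega_k^j}\Theta\nabla x_0\cdot\nabla x_0\Big)^{1/2}Y\le\sqrt{g_0}\,\|x_0\|_E\,Y,
\]
and likewise with $\mathbf x$ and $\mathbf y$ exchanged. The full sum is therefore at most
\[
\big(\|x_0\|_E+\sqrt{g_0}\,X\big)\big(\|y_0\|_E+\sqrt{g_0}\,Y\big)\le(1+g_0)\|\mathbf x\|_b\|\mathbf y\|_b .\qedhere
\]
\end{proof}

Inserting these constants in \eqref{mg_ssc}, we obtain the convergence result.

\begin{theorem}\label{thm_schwarz}
Let the triangulations and the symmetric SSC smoother be as in Definitions \ref{def_mesh} and \ref{def_schwarz}, and let $M=C_0(2+g_0)^2$.
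For any numbers of smoothing steps, Algorithm \ref{alg} satisfies
\[
\|E_J\|_E\le e^{-2m_J/M}\le\frac{M}{M+2m_J}.
\]
In particular, $m_J=1$ gives a contraction factor that is independent of $J$.
\end{theorem}

For uniform refinement, this gives the estimate of \cite[Theorem~3]{ABCC}.
For local refinement it improves \cite[Theorem~5]{ABCC}, where a multiple of $1+J^2$ stands in place of $M$.
The quadratic growth of $m_k$ that makes the bound of that theorem independent of the level is thus not needed by the algorithm.

\subsection{Local refinement: nested subdomains and approximate subsolvers}

We turn to the smoother of \cite[Section~4.3]{ABCC}.

\begin{definition}[Subspaces and subsolvers]\label{def_nested}
For $k\ge1$, let $p_k=k$ and $V_k^i=\widehat V^i$ for $i=0,\dots,k$.
Set $R^0=A_0^{-1}$ and $R^i=(k\lambda^i)^{-1}I$ for $i\ge1$, where $\lambda^i$ is the largest eigenvalue of $A^i$.
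Subspaces equal to $\{0\}$ are skipped.
\end{definition}

\begin{lemma}
For Definition \ref{def_nested}, Assumption \ref{A3} holds with $w_1=1$, $K_0=C_1(1+k^2)$ and $K_1=2$, where $C_1$ is independent of $k$, $h_0$ and the refinement regions.
\end{lemma}

\begin{proof}
We have $b_0(x,x)=a(x,x)$, and $b_i(x,x)=k\lambda^i\|x\|^2\ge k\,a(x,x)$ for $i\ge1$. This gives (a).
It also gives, by the Cauchy--Schwarz inequality,
\[
\sum_{i=0}^k\|x_i\|_E\le\Big(1+\sum_{i=1}^k\frac1k\Big)^{1/2}\|\mathbf x\|_b=\sqrt2\,\|\mathbf x\|_b ,
\]
and (c) follows from $|a(x_i,y_j)|\le\|x_i\|_E\|y_j\|_E$.
Finally, $\lambda^i\le Ch_i^{-2}$ by \eqref{scaling}, so the splitting of Lemma~\ref{lem_levels} satisfies
\[
\|\widehat v_0\|_E^2+k\sum_{i=1}^k\lambda^i\|\widehat v_i\|^2\le C_1(1+k^2)\|v\|_E^2 ,
\]
which is (b).
\end{proof}

By \eqref{mg_ssc}, the estimate of \cite[Theorem~4]{ABCC} follows.

\begin{theorem}
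Let the triangulations and the symmetric SSC smoother be as in Definitions \ref{def_mesh} and \ref{def_nested}, and let $C_2=9C_1$.
For any numbers of smoothing steps, Algorithm \ref{alg} satisfies
\[
\|E_J\|_E\le\exp\Big(-\frac{2m_J}{C_2(1+J^2)}\Big)\le\frac{C_2(1+J^2)}{C_2(1+J^2)+2m_J}.
\]
In particular, if $m_J=q(1+J^2)$ with $q\in\mathbb N$, then $\|E_J\|_E\le e^{-2q/C_2}\le C_2/(C_2+2q)$, whatever the values of $m_1,\dots,m_{J-1}$.
\end{theorem}

\section{Conclusions}\label{sec_end}

For smoothing error operators that are symmetric, positive semidefinite and contractive in the energy inner product, the V-cycle estimate of \cite{ABCC} follows from the Pythagorean theorem and the inequality $1+t\le e^t$.
The argument needs no smoothing property, no approximation property and no relation between the parameters of different levels, and it gives the sharp constant $\delta_J^{2m_J}$.
The error bounds for the three refinement applications of \cite{ABCC} consequently decay exponentially in the number of smoothing steps on the finest level.
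For the Schwarz smoother of Definition~\ref{def_schwarz}, one pre- and one post-smoothing step give a rate that is independent of the number of levels, also in the presence of arbitrary hanging nodes.

\end{document}
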